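# RESTRICTED DIFFUSION NETWORKS AND THE COST OF NON-GAUSSIAN FACTOR ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marks and Movellan (2001) proved that every factor analyzer is equivalent to a linear restricted diffusion network (RDN) with equally many hidden units. We show that even an approximate, polynomial-size version of this equivalence characterizes the Gaussian distribution. For every non-Gaussian source law of unit variance and every fixed $0<\delta<1$, there are factor models with at most $n$ observables, unit noise and loading norm 2 for which an RDN needs size $\exp(\Omega(\log^3 n))$ to bring the Kullback–Leibler divergence below $n^{1-\delta}$. Size means the number of hidden units when the coupling is bilinear, with arbitrary weights and unit nonlinearities, and the total weight when all units have bounded activation functions. The proof studies a model with one common and $d$ specific factors. For bounded or log-concave non-Gaussian sources and $d^{-c}\le\varepsilon\le\varepsilon_0$, a bilinear RDN approximating this model within $\varepsilon$ needs $d^{\Theta(\log^2(1/\varepsilon))}$ hidden units, and that many suffice. For binary sources with polynomially bounded loadings we obtain an exponential lower bound.

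## 1. INTRODUCTION

Marks and Movellan (2001) showed that linear RDNs, which are feedback models, generate exactly the observable distributions of factor analysis, which is a feedforward model. They proposed nonlinear RDNs as a route to feedback versions of independent component analysis (ICA). In noisy ICA (Attias, 1999) the observations are

$$O=\Gamma H+Z \tag{1}$$

where $\Gamma$ is a loading matrix, $Z$ is Gaussian noise, and the coordinates of $H$ are independent sources. We take $Z$ to be standard Gaussian and give the sources a common law $\nu$ with mean 0 and variance 1. Factor analysis is the case of Gaussian $\nu$.

This paper asks how much of the equivalence survives for other $\nu$ if the network may be larger than the factor model and need only approximate it. Teh, Welling, Osindero and Hinton (2003) explained that feedforward and energy-based ICA agree in the square noiseless case and differ in the overcomplete case. That comparison does not bound the cost of imitating one by the other.

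The closest quantitative results concern specially designed targets. Martens, Chattopadhyay, Pitassi and Zemel (2013) proved that a binary restricted Boltzmann machine needs exponential size or exponential weights for a distribution based on the inner product modulo 2. Reinhart and De les Coves (2026) extended this to higher-order interactions, also under conditions on the weights. For real inputs, lower bounds on shallow networks in mean square error are known for oscillating functions, either under a tailored measure (Eldan & Shamir, 2016) or with bounded weights (Daniely, 2017; Bortolotto, Ganacim & Oliveira, 2026).

Our main result is a superpolynomial lower bound for *every* non-Gaussian $\nu$, including the logistic law of standard ICA. The error is measured in expected log-likelihood, and for bilinear networks there is no condition on the weights. For bounded or log-concave sources we also construct networks that match the bound for our basic example, up to a constant in the exponent.

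## 2. NONLINEAR RESTRICTED DIFFUSION NETWORKS

An RDN follows the noisy gradient flow of an energy in which observable units interact only with hidden units. We need only its equilibrium distribution,

$$q(do,dh)\propto\exp\Big(\sum_{j,l}w_{jl}\,g_j(o_j)\,\tilde g_l(h_l)-\sum_j\psi_j(o_j)\Big)\,do\prod_l\rho_l(dh_l). \tag{2}$$

The potentials $\psi_j$ are continuous. A hidden unit with potential $\tilde\psi_l$ has $\rho_l(dh)=e^{-\tilde\psi_l(h)}dh$. We allow any finite measure $\rho_l$, so that binary units are included. We consider two ways of making the network nonlinear.

- In a **bilinear** RDN, $g_j$ and $\tilde g_l$ are the identity, and each $\rho_l$ has an everywhere finite Laplace transform. Its *size* is the number of hidden units. Linear RDNs are the case of quadratic potentials.
- In a **saturating** RDN, $g_j$ and $\tilde g_l$ are arbitrary measurable functions into $[-1,1]$. Its *size* is $\sum|w_{jl}|$, and the number of hidden units is unrestricted.

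An RDN means a network of either kind. Its observable density is a product of experts:

$$\log q(o)=\text{const}-\sum_j\psi_j(o_j)+\sum_lF_l\Big(\sum_jw_{jl}g_j(o_j)\Big),\qquad F_l(y)=\log\int e^{y\tilde g_l}\,d\rho_l. \tag{3}$$

In the bilinear case this is a sum of continuous ridge functions, i.e., functions of the form $F(w\cdot o)$. In the saturating case each $F_l$ is 1-Lipschitz. Our lower bounds use no other property of the $F_l$.

The error of $q$ for a target $p$ is $\mathrm{KL}(p\|q)=\mathrm E_p\log(p/q)$. Throughout, $c$ and $C$ are positive constants that depend only on $\nu$ and may change from line to line.

## 3. NON-GAUSSIAN FACTOR ANALYSIS

Our basic example has one common factor $H_0$ and $d$ specific factors, each measured twice:

$$X_j=H_j+H_0/\sqrt d+Z_j,\qquad Y_j=H_j+H_0/\sqrt d+Z_j',\qquad j=1,\dots,d. \tag{4}$$

Its loading matrix has operator norm 2. Let $p_d$ be the density of $O=(X,Y)$, and let $p^0$ be the density when $H_0$ is replaced by zero. Then $p^0$ is a product of $d$ copies of a density $p^0_1$ on $\mathbb R^2$.

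Put $N_j=(Z_j+Z_j')/2$ and $U_j=H_j+N_j$, and let $\varphi$ be the density of $U_j$. Define

$$s=\varphi'/\varphi,\qquad J=\mathrm E\,s(U)^2,\qquad S=d^{-1/2}\sum_js(U_j). \tag{5}$$

The score $s$ is affine only if $\varphi$, and hence $\nu$, is Gaussian. Since $N$ has variance $1/2$,

$$s(u)=-2\,\mathrm E[N\mid U=u],\qquad \frac{\varphi(u+\zeta)}{\varphi(u)}=\mathrm E[e^{-2\zeta N-\zeta^2}\mid U=u]. \tag{6}$$

We have $\mathrm E\,s(U)=0$ and $\mathrm E\,s'(U)=-J$. Jensen's inequality gives

$$0<J\le2,\qquad \mathrm Ee^{\lambda s(U)}\le e^{\lambda^2},\qquad \mathrm Ee^{\lambda S}\le e^{\lambda^2},\qquad \mathrm E\frac{\varphi(U)}{\varphi(U+\zeta)}\le e^{2\zeta^2}. \tag{7}$$

Each $\varphi^{(m)}/\varphi$ is the conditional expectation of a polynomial in $N$, so each derivative of $s$ has all moments under $\varphi$. By Equation 6 and Cauchy–Schwarz, the moments of $s^{(m)}(U+\zeta)$ are bounded uniformly for $|\zeta|\le1$.

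### 3.1. The log-likelihood

Condition on $H_0=\theta$, and let $\nu_\theta$ be the law of $\theta-h$ for $h\sim\nu$. The differences $X_j-Y_j$ are independent of the averages $(X_j+Y_j)/2$, so

$$\log p_d(O)=\sum_j\ell_j+\log\int L_a\,d\nu_\theta(a),\qquad L_a=\prod_j\frac{\varphi(U_j+a/\sqrt d)}{\varphi(U_j)}, \tag{8}$$

where $\ell_j=\log p_1^0(H_j+Z_j,H_j+Z_j')$. Define

$$M_\theta(z)=\int e^{az-Ja^2/2}\,d\nu_\theta(a),\qquad \Lambda_\theta(u)=\log M_\theta(u)\quad(u\in\mathbb R). \tag{9}$$

Suppose $|\theta|\le2$. Then $\nu_\theta[-4,4]\ge3/4$, so $-4|u|-C\le\Lambda_\theta(u)\le u^2/(2J)$. The derivatives of $\Lambda_\theta$ at $u$ are the cumulants of the law with density $e^{au-Ja^2/2}/M_\theta(u)$ with respect to $\nu_\theta$. This density is at most $e^{-Ja^2/4}$ for $|a|\ge C(1+|u|)$. Thus each derivative grows at most polynomially, uniformly in $\theta$.

The first lemma is a quantitative form of local asymptotic normality (Le Cam, 1960). A related expansion for latent trait models appears in Holland (1990).

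**Lemma 1 :** For $|\theta|\le2$, $\ \mathrm E\,\big|\log\int L_a\,d\nu_\theta-\Lambda_\theta(S)\big|\le Cd^{-1/8}$.

**Proof :** We may assume that $d$ is large. Put $A=d^{1/8}$ and $G_a=e^{aS-Ja^2/2}$. By Taylor's formula,

$$\log\frac{L_a}{G_a}=\frac{a^2}{2d}\sum_j\big(s'(U_j)+J\big)+\frac12\sum_j\int_0^{a/\sqrt d}\Big(\frac a{\sqrt d}-\zeta\Big)^2s''(U_j+\zeta)\,d\zeta.$$

Hence $\mathrm E\sup_{|a|\le A}|\log(L_a/G_a)|\le CA^3/\sqrt d=Cd^{-1/8}$. This proves the claim with both integrals restricted to $|a|\le A$. Removing the restriction increases each logarithm by $\log(1+\text{tail}/\text{main})$, where "main" is the restricted integral.

For $L_a$, the expected tail is $\nu_\theta(|a|>A)\le5/A^2$. By Jensen's inequality and Equation 7,

$$\mathrm E[1/\text{main}]\le\tfrac43\sup_{|a|\le4}\mathrm EL_a^{-1}\le C.$$

Since $\log(1+x)\le\sqrt x$, Cauchy–Schwarz bounds the expected increase by $C/A$.

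For $G_a$, the main part is at least $ce^{-4|S|}$. We always have $G_a\le e^{S^2/(2J)}$, and $G_a\le1$ when $|a|>A$ and $|S|\le JA/2$. The increase is therefore at most

$$CA^{-2}e^{4|S|}+C(1+S^2)\mathbf 1_{|S|>JA/2}.$$

By Equation 7 its expectation is $O(A^{-2})$. $\square$

### 3.2. High frequencies

For Gaussian sources $\Lambda_\theta$ is quadratic. For all other sources it has a complex singularity, which limits the decay of its Fourier transform. Let $\gamma_J$ be the centered Gaussian density of variance $J$, and put

$$\Phi_\theta(\omega)=\int e^{i\omega u}\Lambda_\theta(u)\gamma_J(u)\,du. \tag{10}$$

**Lemma 2 :** If $\nu$ is not Gaussian, there is a constant $C_*$ with the following property. For all $|\theta|\le2$ and $T\ge C_*$, some rational $\omega\in[T,e^{C_*T}]$ satisfies $|\Phi_\theta(\omega)|>e^{-C_*T}$.

**Proof :** The function $M_0$ is entire and $|M_0(z)|\le e^{|z|^2/(2J)}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. Then $e^{-Jh^2/2}d\nu(h)$ would be a multiple of a Gaussian law or of a point mass. Both are excluded, so $M_0$ has a zero $z_0$. We also have

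$$M_\theta(z)=e^{\theta z-J\theta^2/2}M_0(z-J\theta).$$

Thus $|M_\theta|\ge c$ on a circle of fixed radius at most 1 around $z_0+J\theta$.

Integration by parts gives $|\Phi_\theta(\omega)|\le C(1+|\omega|)^{-4}$. Let $\delta=\sup_{|\omega|\ge T}|\Phi_\theta(\omega)|$, and define the entire functions

$$\tilde\Lambda(z)=\frac1{2\pi\gamma_J(z)}\int_{-T}^T\Phi_\theta(\omega)e^{-i\omega z}d\omega,\qquad \Xi=M_\theta\tilde\Lambda'-M_\theta'.$$

On $[-1,1]$ we have $\Xi=M_\theta(\tilde\Lambda-\Lambda_\theta)'$, so Fourier inversion gives

$$|\Xi|\le C\int(1+|\omega|)\min\{\delta,(1+|\omega|)^{-4}\}\,d\omega\le C\sqrt\delta.$$

On the disc $|z|\le|z_0|+7$ we have $|\Xi|\le Ce^{CT}$. The two-constants theorem bounds $|\Xi|$ on the smaller disc $|z|\le|z_0|+5$ by a fixed weighted geometric mean of these two bounds, hence by $C\delta^ce^{CT}$.

By the argument principle, the integral of $\Xi/M_\theta$ around our circle is a nonzero integer multiple of $2\pi i$. Therefore $\delta\ge e^{-CT}$ for large $T$. Since $|\Phi_\theta|$ is even and continuous, the frequency can be taken positive and rational. Its upper bound follows from the decay of $\Phi_\theta$. $\square$

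## 4. TESTS FOR RESTRICTED DIFFUSION NETWORKS

In this section we reduce lower bounds to the construction of a test function. Let $p$ be the density of a noisy ICA model $O=(X,Y)$ with $X\in\mathbb R^n$. Assume that $O$ has at most $3n$ coordinates, each with second moment at most $n^4$.

We have $p\le1$. If $p_C$ is the product Cauchy density, Markov's inequality gives $\Pr(\log(p_C/p)(O)>u)\le e^{-u}$. Hence, for large $n$,

$$\|\log p(O)\|_2\le\|\log p_C(O)\|_2+\sqrt2=O(n\log n)\le n^2. \tag{11}$$

The same argument gives $\|\ell_j\|_2\le C$ in Equation 8.

Call a random variable $V$ a *splitting* if $X=\mu(V)+\xi+Z$, where

- $Z$ is standard Gaussian and independent of $(V,\xi,Y)$;
- $\xi$ and $Y$ are independent given $V$;
- $|\xi|\le n^2$, and only finitely many conditional laws of $\xi$ given $V$ occur.

A *$(\kappa,\eta)$-test* is a function $t(V,O)\in[-1,1]$ such that

$$\mathrm E[t\log p(O)]\ge\kappa,\qquad |\mathrm E[t\,a(V,X)\,b(V,Y)]|\le\eta\quad\text{whenever }|a|,|b|\le1. \tag{12}$$

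For saturating networks the next lemma adapts the discriminator method of Hajnal, Maass, Pudlák, Szegedy and Turán (1993). For bilinear networks, large weights could amplify any small correlation with the test, so we modify the test to be exactly orthogonal to the experts. We use the relation between ridge functions and polynomials on a ball (Logan & Shepp, 1975), together with Auerbach bases, a familiar tool in low-rank approximation (e.g., Malykhin, 2024).

**Lemma 3 :** Let $n$ exceed an absolute constant. Suppose $p$ has a splitting and a $(\kappa,\eta)$-test with $1/n\le\kappa\le1$ and $0<\eta\le n^{-60}$. Then for every $B\ge1$, every RDN of size at most $n^{-30}\eta^{-1/2}$ satisfies

$$\mathrm{KL}(p^{\otimes B}\|q)\ge B\kappa^2/256.$$

**Proof :** Assume the divergence is finite, so that $L=\log(p^{\otimes B}/q)$ is integrable. For each of the $B$ blocks we will find a random variable $\tau$ with

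$$|\tau|\le4,\qquad\mathrm E\tau=0,\qquad\mathrm E[\tau(\log p-f)(O)]\ge\kappa/2 \tag{13}$$

for every $f\in L^1(p)$ obtained from $\log q$ by fixing the other blocks.

To see that this suffices, replace $\tau$ by $\mathrm E[\tau\mid O]$ and put $\lambda=\kappa/64$. Let $p'$ be the product over the blocks of the densities $(1-\lambda\tau)p$. Changing one factor at a time gives

$$\mathrm E_{p'}L\le\mathrm{KL}(p^{\otimes B}\|q)-B\lambda\kappa/2.$$

Since KL is nonnegative and at most the $\chi^2$ divergence,

$$\mathrm E_{p'}L=\mathrm{KL}(p'\|q)-\mathrm{KL}(p'\|p^{\otimes B})\ge-16B\lambda^2.$$

These two inequalities give the lemma. It remains to construct $\tau$.

*Saturating networks.* Put

$$\tau=t-\mathrm E[t\mid V,X]-\mathrm E[t\mid V,Y]+\mathrm E[t\mid V].$$

By Equation 12, $\mathrm E|\tau-t|\le3\eta$. Thus $\mathrm E[\tau\log p]\ge\kappa-3n^2\sqrt\eta$, and $\tau$ satisfies the second condition of Equation 12 with $4\eta$.

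By Equation 3, $f=f_1(X)+f_2(Y)+\sum_l\tilde F_l(\alpha_l(X)+\beta_l(Y))$. Here $\tilde F_l$ is 1-Lipschitz, $\tilde F_l(0)=0$, and $|\alpha_l|,|\beta_l|\le W_l=\sum_j|w_{jl}|$. The integrable function $f_1+f_2$ is orthogonal to $\tau$ by conditional independence.

Round $\alpha_l$ toward zero to a multiple of $W_l\sqrt\eta$. It then takes at most $3/\sqrt\eta$ values. The correlation of $\tau$ with the $l$th term is therefore at most

$$4W_l\sqrt\eta+(3/\sqrt\eta)(4\eta)(2W_l)=28W_l\sqrt\eta$$

in absolute value. Summing over $l$ gives at most $28n^{-30}$, which proves Equation 13.

*Bilinear networks.* Let there be $m$ hidden units. Whatever the values of $V$, $Y$ and the other blocks, $x\mapsto f(\mu(V)+x,Y)$ belongs to one space $\mathcal R$, the sums of continuous ridge functions in $m+n$ fixed directions.

First we set aside some noise. Write $Z=\sqrt{1-\sigma^2}\,Z_1+\sigma Z_2$, with $\sigma=n^{-2}$ and independent standard Gaussians $Z_1,Z_2$. Put

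$$\tilde\xi=\xi+\sqrt{1-\sigma^2}\,Z_1,\qquad t_1=\mathrm E[t\mid V,\tilde\xi,Y].$$

The second condition of Equation 12 holds for $t_1$ with functions $a(V,\tilde\xi)$, as one sees by replacing $a$ with $\mathrm E[a\mid V,X]$. Since $\nabla_x\log p(O)=-\mathrm E[Z\mid O]$, the Gaussian Poincaré inequality in $Z_2$ gives

$$|\mathrm E[(t-t_1)\log p]|\le\big\|\log p-\mathrm E[\log p\mid V,\tilde\xi,Y]\big\|_2\le\sigma\sqrt n=n^{-3/2}. \tag{14}$$

Next we use this noise to reduce $\mathcal R$ to finite dimension. With $K=n^{17}$, let

$$\chi=\mathbf 1_{|\tilde\xi|\le n^6}\,\mathbf 1_{|\tilde\xi+\sigma Z_2|\le2n^6}\Big(1-\frac{|Z_2|^2}{2K}\Big)^Ke^{|Z_2|^2/2}.$$

The indicators force $|Z_2|^2\le9n^{16}\le2K$. For $0\le u\le K$ we have $1-u^2/K\le(1-u/K)^Ke^u\le1$. Together with Markov's inequality, this gives $0\le\chi\le1$ and $\mathrm E(1-\chi)=O(n^{-8})$. For $F\in\mathcal R$ define

$$\mathcal AF(\tilde\xi)=\mathrm E[\chi F(\tilde\xi+\sigma Z_2)\mid\tilde\xi]=\frac{\mathbf 1_{|\tilde\xi|\le n^6}}{(2\pi\sigma^2)^{n/2}}\int_{|x|\le2n^6}F(x)\Big(1-\frac{|x-\tilde\xi|^2}{2K\sigma^2}\Big)^Kdx. \tag{15}$$

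Consider a slice $w\cdot x=y$ of this ball, with $|w|=1$. Monomials that are odd in a transverse coordinate integrate to zero over it. Hence a polynomial of degree $2K$ integrates to $(4n^{12}-y^2)^{(n-1)/2}$ times a polynomial in $y$ of degree at most $2K$. The image of a ridge function under $\mathcal A$ therefore depends linearly on just $2K+1$ moments of its profile. It follows that

$$\dim\mathcal{AR}\le r:=(m+n)(2K+1)\le\delta\,\eta^{-1/2},\qquad\text{where }\delta=n^{-8}.$$

Finally we remove the correlation with this space. For each conditional law of $\tilde\xi$ given $V$, regard $\mathcal{AR}$ as a subspace of $L^1$. Auerbach's lemma provides a basis $b_l$ of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, these functionals are represented by functions $a_l(\tilde\xi)$ with $|a_l|\le1$.

The event $\mathcal E=\{\sum_l|b_l(\tilde\xi)|\le r/\delta\}$ has probability at least $1-\delta$. Put $e_l=\mathrm E[t_1\mathbf 1_{\mathcal E}b_l\mid V,Y]$. By Equation 12, $\mathrm E\sum|e_l|\le r^2\eta/\delta\le\delta$. Define

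$$t_2=\mathbf 1_{\sum|e_l|\le1}\Big(t_1\mathbf 1_{\mathcal E}-\sum_le_la_l\Big),\qquad\tau=t_2\chi.$$

Then $|\tau|\le2$, and $t_2$ is orthogonal to $\mathcal{AR}$ given $(V,Y)$. Equation 15 now gives $\mathrm E[\tau f]=0$ and, since $\mathcal R$ contains the constants, $\mathrm E\tau=0$. Moreover $\mathrm E|\tau-t_1|=O(n^{-8})$. Equations 11 and 14 give

$$\mathrm E[\tau\log p]\ge\kappa-n^{-3/2}-O(n^{-2})\ge\kappa/2.\qquad\square$$

## 5. NON-GAUSSIAN FACTORS AND DIFFUSION NETS

We can now prove the main result. Lemmas 1 and 2 suggest $e^{i\omega S}$ as a test. To make $\eta$ small enough we cancel its low-order terms while keeping it bounded. The idea that vanishing low-order terms give small correlation with products is familiar from the pattern matrix method (Sherstov, 2011).

**Theorem 1 :** Let $\nu$ be any non-Gaussian law with mean 0 and variance 1. There are $c,\varepsilon_0>0$ such that, for $d^{-c}\le\varepsilon\le\varepsilon_0$ and every $B\ge1$, every RDN of size at most $d^{\,c\log^2(1/\varepsilon)}$ satisfies

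$$\mathrm{KL}(p_d^{\otimes B}\|q)>B\varepsilon.$$

**Proof :** We apply Lemma 3 with $n=d$, $V=(H_0,\dots,H_d)$ and $\xi=0$. Put $T=\log(1/\varepsilon)/(3C_*)$. By the choice of $c$ and $\varepsilon_0$, we may assume that $T$ and $d$ are large and that $e^{C_*T}\le d^{1/100}$.

Condition on $H_0=\theta$ with $|\theta|\le2$. Let $\omega$ be the first rational, in a fixed enumeration, that satisfies Lemma 2. This choice is measurable in $\theta$, and all estimates below are uniform in $\theta$.

*The test.* Define

$$r_j=s(U_j)-\mathrm E[s(U_j)\mid H_j,Z_j]-\mathrm E[s(U_j)\mid H_j,Z_j']+\mathrm E[s(U_j)\mid H_j],\qquad R=d^{-1/2}\sum_jr_j.$$

The $r_j$ are i.i.d. and sub-Gaussian. Each has mean zero given $(H_j,Z_j)$ and also given $(H_j,Z_j')$. Their variance $v$ is positive: otherwise $s(h+(z+z')/2)$ would be additive in $z$ and $z'$ for some $h$, and $s$ would be affine. Given $V$, the difference $S-R$ is a function of $Z$ plus a function of $Z'$.

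Let $k=\lfloor vT^2/32\rfloor$, and let $\omega_l=l\omega/(2k)$ for $1\le l\le k$. Let $\lambda_l$ be the Lagrange weights, which satisfy $\sum_l\lambda_l\omega_l^m=\omega^m$ for $0\le m<k$. Then

$$\sum_l|\lambda_l|\le\sum_l\frac{(2k)^{k-1}}{(l-1)!(k-l)!}\le e^{4k},\qquad\sum_l|\lambda_l|e^{v\omega_l^2/2}\le e^{v\omega^2/4}. \tag{16}$$

Define

$$D(x)=\prod_j\Big(1+\frac{ixr_j}{\sqrt d}\Big),\qquad t_0=e^{i\omega(S-R)-v\omega^2/2}\Big(D(\omega)-\sum_l\lambda_lD(\omega_l)\Big). \tag{17}$$

Since $\|D(x)\|_2\le e^{vx^2/2}$, we have $\|t_0\|_2\le2$.

Let $\mathcal G_0$ be the event that $\mathrm E[r_j^2\mid H_j]\le d^{1/4}$ for all $j$. Let $\mathcal G\subset\mathcal G_0$ require in addition that $\max|r_j|\le d^{1/8}$ and $|d^{-1}\sum r_j^2-v|\le d^{-1/4}$. Sub-Gaussian tails and Bernstein's inequality give $\Pr(\mathcal G^c)\le Ce^{-cd^{1/4}}$.

On $\mathcal G$, expanding the logarithm gives $D(x)=\exp(ixR+vx^2/2+O(d^{-1/5}))$ for $0\le x\le\omega$. By Equation 16,

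$$t_0=e^{i\omega S}+O(d^{-1/5}+e^{-vT^2/4})\quad\text{on }\mathcal G. \tag{18}$$

In particular $|t_0|\le2$ on $\mathcal G$.

*Correlation with products.* The last factor in Equation 17 equals

$$\sum_{I\subset\{1,\dots,d\}}\beta_{|I|}\,d^{-|I|/2}\prod_{j\in I}r_j,$$

where $\beta_m=0$ for $m<k$ and $|\beta_m|\le(2e^4\omega)^m$ for all $m$.

Fix $V$ in $\mathcal G_0$. Let $a(Z)$ and $b(Z')$ be complex functions bounded by 1, and absorb $e^{i\omega(S-R)}$ into them. Write $a=\sum a_I$ and $b=\sum b_I$ for their orthogonal Hoeffding decompositions, in which the term indexed by $I$ depends only on the coordinates in $I$ and has mean zero in each of them. Only $a_Ib_I$ correlates with $\prod_{j\in I}r_j$, and that correlation is at most $d^{|I|/8}\|a_I\|_2\|b_I\|_2$. Since $\sum\|a_I\|_2\|b_I\|_2\le1$,

$$|\mathrm E[t_0ab\mid V]|\le\max_{m\ge k}(2e^4\omega d^{-3/8})^m\le d^{-k/3}.$$

As $k=O(\log^2d)$, it follows that for all $a(V,X)$ and $b(V,Y)$ bounded by 1,

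$$|\mathrm E[t_0\mathbf 1_{\mathcal G}\,ab]|\le d^{-k/3}+2\Pr(\mathcal G^c)^{1/2}\le2d^{-k/3}. \tag{19}$$

*Correlation with the log-likelihood.* Repeat the last argument with one pair $(Z_j,Z_j')$ also fixed and $|r_j|\le d^{1/8}$. The coefficient $\beta_m$ becomes $\beta_m+\beta_{m+1}r_j/\sqrt d$. This vanishes for $m<k-1$ and is at most $2(2e^4\omega)^m$ in modulus. We obtain

$$\mathrm E\,\big|\mathrm E[t_0\mathbf 1_{\mathcal G}\mid V,Z_j,Z_j']\big|\le3d^{-(k-1)/3}.$$

The inner expectation is bounded by 2, and $\|\ell_j\|_2\le C$. By Cauchy–Schwarz, $\sum_j\ell_j$ has correlation $O(d^{1-(k-1)/6})=O(1/d)$ with $t_0\mathbf 1_{\mathcal G}$.

By the Berry–Esseen theorem and Equation 7, the distribution functions of $S$ and $\gamma_J$ differ at $u$ by at most $Cd^{-1/4}e^{-u^2/8}$. Integration by parts gives

$$\mathrm E[e^{i\omega S}\Lambda_\theta(S)]=\Phi_\theta(\omega)+O(\omega d^{-1/4}).$$

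Combining these estimates with Lemma 1 and Equations 8 and 18,

$$\mathrm E[t_0\mathbf 1_{\mathcal G}\log p_d(O)]=\Phi_\theta(\omega)+O(d^{-1/8}+e^{-vT^2/4}). \tag{20}$$

The error is at most $e^{-C_*T}/2$.

We now release the conditioning on $H_0$. Put $t=0$ if $|H_0|>2$, and otherwise

$$t=\tfrac12\mathbf 1_{\mathcal G}\,\mathrm{Re}\big(t_0\,\overline{\Phi_{H_0}(\omega)}\,/\,|\Phi_{H_0}(\omega)|\big).$$

Since $\Pr(|H_0|\le2)\ge3/4$, Equations 19 and 20 show that $t$ is a test with $\kappa=e^{-C_*T}/8=\varepsilon^{1/3}/8$ and $\eta=d^{-k/3}$. By Lemma 3, every RDN of size at most $d^{k/6-30}$ has divergence at least $2^{-14}B\varepsilon^{2/3}>B\varepsilon$. Finally, $k/6-30\ge c\log^2(1/\varepsilon)$. $\square$

**Corollary :** Let $\nu$ be non-Gaussian and $0<\delta<1$. There is $c_\delta>0$ such that, for all large $n$, some model (1) with at most $n$ observables, at most $n$ sources and $\|\Gamma\|=2$ has divergence at least $n^{1-\delta}$ from every RDN of size at most $\exp(c_\delta\log^3n)$.

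Consequently, for any fixed tolerance, bilinear RDNs of polynomial size approximate all models (1) with source law $\nu$ and $\|\Gamma\|\le2$ if and only if $\nu$ is Gaussian.

**Proof :** We may assume $c\le1$ in Theorem 1. Take $d=\lfloor n^{\delta/3}\rfloor$, $\varepsilon=d^{-c}$ and $B=\lfloor n/(2d)\rfloor$. For Gaussian $\nu$, Theorem 2 of Marks and Movellan (2001) gives an exact linear RDN with one hidden unit per source. $\square$

The error $n^{1-\delta}$ is close to the largest possible. The entropy of $O$ is at least that of $Z$, so the Gaussian factor analyzer with the same loadings already has divergence at most $(n/2)\log5$.

## 6. A MATCHING NETWORK

We next show that the exponent in Theorem 1 has the right order for a class of sources that includes the logistic, Laplace, uniform and binary laws.

**Theorem 2 :** Let $\nu$ have bounded support or be log-concave. There are $C,\varepsilon_0>0$ such that, for $d^{-1/3}\le\varepsilon\le\varepsilon_0$, some bilinear RDN with at most $d^{\,C\log^2(1/\varepsilon)}$ hidden units satisfies $\mathrm{KL}(p_d\|q)\le\varepsilon$.

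**Proof :** It suffices to obtain error $O(\varepsilon)$ for $\varepsilon\ge d^{-2/5}$, and then to rescale $\varepsilon$.

The law $\nu$ has exponential tails. For fixed $b>0$, the laws proportional to $e^{uh-bh^2}d\nu(h)$ have variance bounded uniformly in $u$. In the log-concave case the Brascamp–Lieb inequality gives the bound $1/(2b)$. Hence $s'(u)=-2+4\mathrm{Var}(H\mid U=u)$ is bounded.

Write $\Lambda=\Lambda_0$. The variance bound also gives

$$\big|e^{-iy\Lambda'(u)}M_0(u+iy)/M_0(u)-1\big|\le Cy^2.$$

Thus $\Lambda$ extends holomorphically to a strip $|\mathrm{Im}\,z|\le c$, where it is $O(1+|z|^2)$.

*A polynomial below $\Lambda$.* Put $A=C_1\log(1/\varepsilon)$ and $k=\lceil c_1^2A^2\rceil$, where $c_1$ is chosen small and then $C_1$ large. By Bernstein's theorem on functions analytic in an ellipse, a polynomial $Q$ of degree $k$ approximates $\Lambda$ on $[-A,A]$ within $CA^3e^{-ck/A}\le\varepsilon$. Outside this interval, Chebyshev's growth bound for polynomials gives

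$$|Q(u)|+|\Lambda(u)|\le CA^2(2|u|/A)^k\le(2u/A)^{2k}.$$

So $P(u)=Q(u)-\varepsilon-(2u/A)^{2k}$ satisfies

$$0\le\Lambda(u)-P(u)\le2\varepsilon+2(2u/A)^{2k}\ \text{ on }\mathbb R,\qquad P\le0\ \text{ outside }[-A,A]. \tag{21}$$

*An approximate density.* Extend $s$ periodically from $[-d,d]$ by reflection. Jackson's theorem gives a trigonometric polynomial $\bar s$ with $d^{O(1)}$ terms, bounded by $Cd$, that is within $d^{-2}$ of $s$ on $[-d,d]$. Put $\bar o_j=(x_j+y_j)/2$ and

$$\tilde S=d^{-1/2}\sum s(\bar o_j),\qquad\bar S=d^{-1/2}\sum\bar s(\bar o_j),\qquad W=d^{-1/2}\sum\bar o_j.$$

Let $\chi$ be the piecewise linear cutoff that equals 1 on $[-c_1A,c_1A]$ and 0 outside twice that interval, extended with period $4d^2$. Define $f=\chi(W)P(\bar S)$ and $q_*\propto p^0e^f$. Then

$$\mathrm{KL}(p_d\|q_*)=\mathrm E_{p_d}\Big[\log\frac{p_d}{p^0}-\Lambda(\tilde S)\Big]+\mathrm E_{p_d}[\Lambda(\tilde S)-f]+\log\mathrm E_{p^0}e^f. \tag{22}$$

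For the first term, put $g(\zeta)=\mathrm E\,s(U+\zeta)$. We have $g(\zeta)=-J\zeta+O(\zeta^2)$ for all real $\zeta$, by Taylor's formula when $|\zeta|\le1$ and the Lipschitz bound otherwise. Both $p_d$ and $p^0e^{\Lambda(\tilde S)}$ are mixtures over $h\sim\nu$. With $\zeta=h/\sqrt d$, the log-sum inequality bounds the first term by

$$d\int\Big(-\int_0^\zeta g+\zeta g(\zeta)+\frac{J\zeta^2}2\Big)d\nu(h)\le\frac C{\sqrt d}\int|h|^3d\nu=O(\varepsilon).$$

For the other terms, note that $f\le CA^2$ and $|f|\le d^{O(k)}$ everywhere. The event $\max|\bar o_j|>d$ has probability at most $Ce^{-cd}$ under both densities, so its contribution is negligible. Off this event, $|\bar S-\tilde S|\le1/d$, and $W$ lies in the central period of $\chi$. We restrict attention to this region.

In the second term write

$$\Lambda(\tilde S)-f=[\Lambda(\tilde S)-\Lambda(\bar S)]+(1-\chi)\Lambda(\bar S)+\chi\cdot(\Lambda-P)(\bar S).$$

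Under $p_d$ we have $|\tilde S-S|\le C|H_0|$ and $W=H_0+W_0$, where $W_0=d^{-1/2}\sum U_j$. The first summand has expectation $O(1/d)$. The second has expectation at most $C\Pr(|W|>c_1A)^{1/2}=O(\varepsilon)$.

For the third summand, $\chi\ne0$ implies $|\bar S|\le1+|S|+C|W_0|+Cc_1A$. Since $k\le d$, Bernstein's inequality bounds the $L^{2k}$ norm of the right side by $C\sqrt k+Cc_1A\le A/4$. By Equation 21, the third summand has expectation at most $2\varepsilon+2\cdot4^{-k}=O(\varepsilon)$.

For the last term of Equation 22, note that $e^{-hu-Jh^2/2}\le1$ when $|u|\le A$ and $|h|>2A/J$. Convexity and Equation 21 give

$$e^f\le(1-\chi)+\mathbf 1_{|\bar S|>A}+\nu(|h|>2A/J)+\int_{|h|\le2A/J}e^{-h\bar S-Jh^2/2}d\nu(h).$$

The first three summands have expectation $O(\varepsilon)$ under $p^0$. In the range of integration, $\mathrm E_{p^0}e^{-h\tilde S}=\exp(Jh^2/2+O(A^3/\sqrt d))$. Hence $\mathrm E_{p^0}e^f\le1+O(\varepsilon)$, and $\mathrm{KL}(p_d\|q_*)=O(\varepsilon)$.

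*The hidden units.* A uniform change of $\varepsilon$ in $f$ changes the divergence by at most $2\varepsilon$. The function $P(\bar S)$ is a trigonometric sum with $d^{O(k)}$ terms. Approximating $\chi$ by Jackson's theorem, we can therefore replace $f$, within $\varepsilon$, by

$$\sum_l\beta_l\cos(w_l\cdot o+b_l),$$

where the number of terms and all $|\beta_l|$ are at most $d^{O(k)}$.

A hidden unit with $\rho(dh)=e^{-h^2/2}(1+\beta\cos(h+b))\,dh$, where $|\beta|\le1/2$, has

$$F(y)=\text{const}+y^2/2+\log\big(1+\beta e^{-1/2}\cos(y+b)\big).$$

For each $l$ take $m$ such units, with weight vector $w_l$, phase $b_l$ and $\beta=\sqrt e\,\beta_l/m$. They contribute the $l$th cosine, a quadratic form, and an error $O(\beta_l^2/m)$. Some $m=d^{O(k)}$ makes the total error at most $\varepsilon$.

Adding $2d$ Gaussian hidden units completes the total quadratic form to a multiple of $|o|^2$, which we cancel in the potentials $\psi_j$. Finally, the factor $p^0$ is supplied by potentials $o_j^2/2$ and $d$ more hidden units. The $j$th of these has measure $e^{-h^2}d\nu(h)$ and input $x_j+y_j$. The total number of hidden units is $d^{O(k)}$. $\square$

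## 7. BINARY SOURCES

With larger loadings the cost can be exponential. We write binary sources as fair bits. Centering and scaling them only translates the observations and rescales $\Gamma$, and translation preserves the size of an RDN. The construction uses the same hard function as Martens et al. (2013), here produced by a linear mixture.

**Theorem 3 :** For all large $n$ there is a model $p$ of the form (1), with $3n+O(\log n)$ binary sources, $2n+1$ observables and loadings $O(n)$, such that for every $B\ge1$, every RDN of size at most $1.08^n$ satisfies $\mathrm{KL}(p^{\otimes B}\|q)\ge cB$.

**Proof :** Choose $b$ with $4n\le2^b<8n$. Let $K$ be uniform on $\{0,\dots,2^b-1\}$, which is a linear combination of $b$ fair bits. With $3n$ further bits $h=(H_j,H_j',H_j'')_{j\le n}$ and $\Sigma=\sum_jH_j'$, put

$$X_j=n(H_j+2H_j'-H_j'')+Z_j,\qquad Y_j=nH_j''+Z_j',\qquad Y_0=\Sigma+2K+Z_0. \tag{23}$$

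Let $G(u)=\sum_{l\in\mathbb Z}\gamma_1(u-2l)$. For $y\in[2n,6n]$, the density of $Y_0$ given $h$ is $2^{-b}G(y-\Sigma)(1+o(1))$ uniformly, and is at least $2^{-b}\gamma_1(1)$. Using extra randomness, we can therefore define an event $\mathcal F$ of probability at least $\gamma_1(1)/2$ on which $h$ is uniform, $Y_0$ is uniform on $[2n,6n]$, and the two are independent. This event does not involve the noises $Z_j,Z_j'$ for $j\ge1$.

Call $j$ active if $\alpha_j=H_j+2H_j'-H_j''$ lies in $\{0,1\}$. On $\mathcal F$, the indices are active independently with probability $1/2$. For active $j$, the bits $\alpha_j$ and $H_j''$ are independent and fair, and $H_j'=\alpha_jH_j''$.

Let $V$ record $Y_0$ and whether $\mathcal F$ occurs. On $\mathcal F$ it also records the active set and the inactive triples, and off $\mathcal F$ it records all of $h$. This is a splitting, with $\xi_j=n\alpha_j$ for active $j$ on $\mathcal F$ and $\xi_j=0$ otherwise. Define

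$$t=\mathrm E\big[\mathbf 1_{\mathcal F}\cos\pi(Y_0-\Sigma)\mid V,O\big].$$

Given $V$ with $m$ active indices, the cosine is a constant in $[-1,1]$ times $(-1)^{\sum\alpha_jH_j''}$, the sum being over active $j$. This sign matrix has orthogonal rows, so its correlation with any product of two functions bounded by 1 is at most $2^{-m/2}$. Averaging over $m$ gives $\eta=((1+2^{-1/2})/2)^n$.

It remains to bound $\kappa$. Rounding the first $2n$ observables recovers $h$ with probability $1-o(1)$, and $G$ is bounded above and away from zero. Thus, on $\mathcal F$, $\log p(O)$ equals $\log G(Y_0-\Sigma)$, plus a function of the first $2n$ observables, plus an error of mean absolute value $o(1)$. The middle term has zero correlation with the cosine, since $Y_0$ ranges over whole periods. Hence

$$\mathrm E[t\log p]=\Pr(\mathcal F)\int_0^1\cos(\pi u)\log G(u)\,du+o(1).$$

We have $G(u)=\frac12+\sum_{l\ge1}e^{-\pi^2l^2/2}\cos\pi lu$. Differentiating and using $|\sin lx|\le l|\sin x|$ shows that $G$ strictly decreases on $[0,1]$. The integral is therefore a positive constant. Since $n^{-30}\eta^{-1/2}\ge1.08^n$ for large $n$, Lemma 3 completes the proof. $\square$

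## 8. DISCUSSION

We showed that the Gaussian is the only source law of finite variance for which all factor models can be approximated by bilinear RDNs of polynomial size. For logistic sources, and all other bounded or log-concave non-Gaussian sources, the model with one common factor costs $d^{\Theta(\log^2(1/\varepsilon))}$ hidden units in the range $d^{-c}\le\varepsilon\le\varepsilon_0$.

This cost comes from the absence of lateral connections. When $\nu$ has a smooth positive density, model (1) is the observable marginal of the energy $|o-\Gamma h|^2/2-\sum_l\log\nu(h_l)$. For Equation 4 this energy has $d+1$ hidden units and only $d$ lateral connections, all incident to $H_0$. In the Gaussian case Marks and Movellan remove such connections by rotating the sources. Theorem 1 shows that no other source law admits a substitute for that rotation of size polynomial in $d$ and $1/\varepsilon$.

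Our lower bounds concern $\mathrm{KL}(p\|q)$, the quantity minimized by maximum likelihood, and do not imply bounds in total variation. For saturating networks they constrain the total weight and leave open the number of hidden units. We also do not know whether other loading matrices force an exponential cost for logistic sources.
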